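# A Square-Root Law for the Optimal Energy Management of Series Hybrid Electric Vehicles with a Small Engine Restart Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract—** Chen, Pan and Evangelou solved the energy management (EM) problem of a series hybrid electric vehicle analytically for free engine restarts. This paper extends the analysis to a restart penalty $m_p>0$, with the state-of-charge (SOC) limits enforced exactly. The vehicle has a convex fuel map, constant battery parameters and an engine rating that covers the battery power range. The mission is known and strictly feasible, and its load has bounded variation and exceeds the battery rating on finitely many intervals. We prove that the globally minimal fuel is $J(0)+C\sqrt{m_p}+o(\sqrt{m_p})$ as $m_p\to0$, where $C$ is an explicit integral over the times at which the lossless solution rests at an SOC limit. We construct controls that attain this value and determine the limiting distribution of restarts of all optimal controls. When the lossless solution has finitely many nondegenerate arcs and $m_p$ is below an explicit bound, a closed-form strategy is optimal to within an explicit constant times $m_p$. In general the exponent of the remainder cannot be improved. We also give a condition for the optimality of charge sustaining operation and show that some condition is needed.

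## Abbreviations

| | |
|---|---|
| CS | Charge Sustaining |
| EFC | Equivalent Fuel Consumption |
| EM | Energy Management |
| FCM | Fuel Consumption Model |
| HEV | Hybrid Electric Vehicle |
| SOC | State of Charge |
| SRCS | Square-Root Cycling Strategy |
| SSS | Start-Stop System |

## I. Introduction

A series hybrid electric vehicle (HEV) can meet a light load in two ways. The engine can follow the load, or it can run intermittently at higher power while the battery covers the pauses. A start-stop system (SSS) makes the second option attractive, but each restart consumes fuel and the battery can bridge only a limited pause. Energy management (EM) has to balance these effects.

Optimization-based EM with engine on/off decisions is mostly numerical. Elbert et al. [2] iterate between an on/off rule and a convex program, and Nüesch et al. [3] include start costs in a related iteration. East and Cannon [4] treat switching costs and state-of-charge (SOC) limits by a locally convergent splitting method. On the analytic side, van Keulen et al. [5] handle SOC limits by recursive subdivision of the mission, and Delprat et al. [6] study the singular controls caused by the binary engine state. For general systems, relaxed controls can be rounded with an error proportional to the grid size [7]. Caponigro et al. [8] prove convergence under a vanishing switching penalty and bound the rate for Fuller-type chattering.

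The closest work is that of Chen, Pan and Evangelou [1]. From the minimum principle they derive closed-form solutions without an SSS and with a lossless SSS, referring to [5] for active SOC limits. They also argue that charge sustaining (CS) operation is necessary for minimal equivalent fuel consumption (EFC). For a positive restart penalty they regard an analytic solution as infeasible and propose a tuned heuristic.

The present paper determines the global optimum with a restart penalty, up to a higher-order remainder. The square root in the answer has the same origin as in the economic order quantity [9]. Time-varying versions of that formula include Newell's approximation [10] and the exact solutions of Barbosa and Friedman for power-law demand [11]. Those models are given a holding cost. The EM problem has none: its role is taken by the multiplier of the SOC limits, which is a measure. Moreover, the production rate is itself a control and the demand takes both signs. Our lower bound is in the spirit of the Modica–Mortola argument [12], and our upper bound is a one-sided form of the rounding in [7].

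Under the model and assumptions A1–A2 of Section II, the contributions are the following.

a) The minimal fuel is $J(0)+C\sqrt{m_p}+o(\sqrt{m_p})$ as $m_p\to0$, with $C$ explicit. The integrand of $C$ gives the limiting density of restarts of every optimal control (Theorem 1). To our knowledge, neither fact was known.

b) If the lossless problem has an optimal control with finitely many restarts, one such control stays exactly optimal for all small $m_p$. If $C>0$, the lossless problem has no optimal on/off control, so the recursion in [1] cannot produce one (Theorem 1).

c) When the lossless solution has finitely many nondegenerate arcs and $m_p$ is below an explicit bound, the square-root cycling strategy (SRCS) is optimal to within an explicit constant times $m_p$ (Theorem 2).

d) The exponent of the remainder in a) is sharp, Hölder continuity cannot replace bounded variation, and exact optimization at a fixed penalty is NP-hard (Theorem 3).

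e) CS operation is optimal at $m_p=0$, and asymptotically as $m_p\to0$, if the terminal costate lies strictly between the two equivalence prices. Without such a condition the CS statement of [1] fails (Theorem 4).

Section II sets up the problem and Section III contains the analysis. Section IV evaluates the formulas for the vehicle of [1], and Section V concludes.

## II. Vehicle Model and Problem Formulation

We use the model of [1], with the battery current as input and a more general fuel consumption model (FCM). The load $P(t)$ is prescribed on $[0,T]$ and is met at the DC-link, $P=sP_{PS}+P_{SS}$. Pointwise statements about controls hold almost everywhere (a.e.).

*1) Primary source branch:* The engine state $s\in\{0,1\}$ switches finitely often and is $0$ before the mission. Each of the $N$ starts costs the fuel mass $m_p$. A running engine delivers $P_{PS}\in[0,P_{PS_{\max}}]$ at the fuel rate $q(P_{PS})$, where $q$ is convex and $C^1$, with $q(0)=q_{f0}>0$ and $q'\ge\alpha_f>0$. The linear FCM of [1] is $q=q_{f0}+\alpha_fP_{PS}$.

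*2) Secondary source branch:* The stored charge $x=Q_{\max}\mathrm{SOC}$ and the branch power obey
$$\dot x=-i,\qquad P_{SS}=\varphi(i)\triangleq\eta^{\operatorname{sign}i}\,i\,(V-Ri),\tag{1}$$
with constants $V,R>0$ and $0<\eta\le1$. The power limits $P_{SS_{\min}},P_{SS_{\max}}$ correspond to currents $i_{\min}<0<i_{\max}<V/(2R)$. On this range $\varphi$ is increasing and bi-Lipschitz, and $-\varphi(i)-\eta Ri^2$ is convex. We put $M=i_{\max}-i_{\min}$ and suppose that $P_{SS_{\max}}-P_{SS_{\min}}\le P_{PS_{\max}}$, as in Table I.

**Table I. Vehicle parameters of [1]**

| Symbol | Value | Symbol | Value |
|---|---|---|---|
| $q_{f0}$ | 0.12 g/s | $V$ | 300 V |
| $\alpha_f$ | 0.059 g/kJ | $R$ | 0.2056 Ω |
| $m_p$ | 0.096 g | $\eta$ | 0.96 |
| $P_{PS_{\max}}$ | 70 kW | $Q_{\max}$ | 5 Ah |
| $P_{SS_{\min/\max}}$ | −15/30 kW | SOC limits | 0.5/0.8 |

*3) Overall model and EM problem:* Define
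$$d(P)=\varphi^{-1}\big(\min(P,P_{SS_{\max}})\big),\qquad f(P,i)=q\big(P-\varphi(i)\big),$$
$$U(P)=\Big[\varphi^{-1}\big(\max(P_{SS_{\min}},P-P_{PS_{\max}})\big),\ d(P)\Big].$$
If $s=0$ then $i=d$, and if $s=1$ then $i\in U(P)$. The engine must run on $F=\{t:P(t)>P_{SS_{\max}}\}$. Outside $F$ we have $U=[i_{\min},d]$. Since $q(y)-\alpha_fy$ is convex and nondecreasing, $f(P,i)-\gamma i^2$ is convex in $i$, where $\gamma=\alpha_f\eta R$.

A control is *admissible* if $x(0)=x_0$, $x(T)=x_T$ and $x_{\min}\le x\le x_{\max}$ throughout. The problem is to find
$$J(m_p)=\inf_{\text{admissible}}m_f,\qquad m_f=\int_0^Ts\,f(P,i)\,dt+m_pN.\tag{2}$$

A *relaxed control* consists of a measurable duty ratio $\theta\in[0,1]$, equal to $1$ on $F$, and an engine-on current $c\in U(P)$. Its dynamics are $\dot x=-\theta c-(1-\theta)d$ and its fuel is $\int\theta f(P,c)\,dt$. We assume the following.

- **A1.** $P$ has bounded variation, takes values in $[P_{SS_{\min}},P_{SS_{\max}}+P_{PS_{\max}}]$, and $F$ is a finite union of intervals.
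- **A2.** There are two relaxed trajectories from $x_0$ that stay in $(x_{\min},x_{\max})$, one ending above $x_T$ and the other below it.

## III. Energy Management Based on the Analysis of the Restart Penalty

This section first completes the lossless solution on the SOC limits. It then bounds the cost of restarts from below and constructs controls that meet the bound. The last two subsections treat sharpness and CS operation.

### A. Analysis with the lossless SSS

*1) Extremals:* Let $p$ be the price of stored charge, so that the costate of [1] is $\lambda=-Q_{\max}p$. The minimal Hamiltonians with the engine on and off are
$$H_1=\min_{i\in U(P)}\{f(P,i)+pi\},\qquad H_2=p\,d(P).$$
The minimizer $c(P,p)$ is unique, continuous, and nonincreasing in $p$. Strong convexity gives
$$f(P,i)+pi\ge H_1+\gamma(i-c)^2,\qquad i\in U(P).\tag{3}$$
For the linear FCM, $c$ is the law found in [1]. It is the projection onto $U(P)$ of
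$$\frac{V-p/(\alpha_f\eta)}{2R},\qquad 0,\qquad\frac{V-\eta p/\alpha_f}{2R},$$
according as $p$ lies below, in, or above $[\alpha_f\eta V,\alpha_fV/\eta]$.

Put $g=d-c\in[0,M]$. Outside $F$, the switching function is
$$\sigma=H_2-H_1=pg-f(P,c).\tag{4}$$
It is Lipschitz in $(P,p)$ on bounded sets, because $f$ and the endpoints of $U$ are Lipschitz.

An *extremal* is an admissible relaxed control $(\theta,c)$, with trajectory $x^*$, together with a price $p(t)$ of bounded variation such that:

- $c=c(P,p)$, with $\theta=1$ where $\sigma>0$ and $\theta=0$ where $\sigma<0$;
- on $(0,T)$, the positive part of the measure $dp$ is carried by $\{x^*=x_{\max}\}$ and the negative part by $\{x^*=x_{\min}\}$.

An extremal exists by standard convex duality, as follows. In the variables $(\theta,\theta c)$ the relaxed controls form a closed, bounded, convex subset of $L^2$. The dynamics are affine, and the fuel is continuous and convex, its integrand being the perspective of $f$. Hence there is a relaxed optimum $x^*$. Let $J_0$ be its fuel.

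For $\zeta\in C[0,T]$ and $\xi\in\mathbb R$, let $v(\zeta,\xi)$ be the least relaxed fuel subject to $x_{\min}\le x-\zeta\le x_{\max}$ and $x(T)=x_T+\xi$. This function is convex, and by A2 it is bounded near the origin. A convex function on a Banach space that is bounded near a point has a subgradient there [13, Ch. I]. So there are a signed measure $\nu$ and a number $\pi$ such that
$$\text{fuel}\ge J_0+\int(x-y)\,d\nu+\pi\,(x(T)-x_T)$$
for every relaxed trajectory $x$ from $x_0$, admissible or not, and every continuous $y$ with values in $[x_{\min},x_{\max}]$.

Taking $x=x^*$ shows that $\nu^+$ is carried by $\{x^*=x_{\min}\}$ and $\nu^-$ by $\{x^*=x_{\max}\}$. Now take $y=x^*$ and $p(t)=\pi+\nu((t,T])$. The inequality says that the optimum minimizes $\text{fuel}-\int p\dot x\,dt$ over all relaxed controls, so it minimizes the Hamiltonian a.e. Setting $c=c(P,p)$ where $\theta=0$ gives an extremal. This is the only use of A2.

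From now on an extremal is fixed, and $J_0$ denotes its fuel. For an admissible control $(s,i)$ put
$$e=x-x^*,\qquad\rho=sf(P,i)+pi-\theta H_1-(1-\theta)H_2.$$
By (3), $\rho\ge\gamma s(i-c)^2$. By definition, $m_f-J_0=\int\rho\,dt+\int p\dot e\,dt+m_pN$. We integrate by parts, noting that $e\le0$ where $x^*=x_{\max}$ and $e\ge0$ where $x^*=x_{\min}$. This yields
$$m_f-J_0=\int_0^T\rho\,dt+\int_{(0,T)}|e|\,|dp|+m_pN.\tag{5}$$
All three terms are nonnegative. Write $|dp|=w\,dt+d\nu_s$, with $w=|\dot p|$ and $\nu_s$ singular, and define
$$a=\theta(1-\theta)g,\qquad C_I=\int_I\sqrt{2aw}\,dt,\qquad C=C_{[0,T]}.\tag{6}$$
Since $\dot x^*=\theta g-d$, checking the cases $s=0$ and $s=1$ gives
$$\dot e=(s-\theta)g+s(c-i),\qquad(s+\theta-1)\dot e=a+s\theta(c-i).\tag{7}$$

*2) Active SOC limits:* We now express $C$ through the load. For $0<P\le P_{SS_{\max}}$, define the break-even price and the associated charging current by
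$$B(P)=\min_{i_{\min}\le i<d}\frac{f(P,i)}{d-i},\qquad u(P)=-c(P,B(P)).\tag{8}$$
The unique minimizer in (8) is $i=-u$, and $\sigma$ has the sign of $p-B(P)$. Let $\mathcal P$ be the set of loads in $(0,P_{SS_{\max}}]$ with $u>0$. On $\mathcal P$ the envelope theorem gives
$$B'=\frac{q'(P-\varphi(-u))-B\,d'}{d+u},\qquad d'=\frac1{\eta(V-2Rd)}.$$
Define a function of the vehicle alone by
$$\kappa(P)=\sqrt{\frac{2\,d\,u\,|B'|}{d+u}}\quad(P\in\mathcal P),\qquad\kappa(P)=0\quad(P\notin\mathcal P).\tag{9}$$
For the linear FCM, differentiating the quasiconvex quotient in (8) shows that $\mathcal P$ is given by $\eta(P+q_{f0}/\alpha_f)>Vd$, and that on $\mathcal P$
$$u=\min\Big\{|i_{\min}|,\ \sqrt{d^2+\big[\eta(P+q_{f0}/\alpha_f)-Vd\big]/R}-d\Big\}.\tag{10}$$

Let $\Gamma$ be the set of times at which $x^*$ is at a limit. Outside $\Gamma$ we have $w=0$. On $\Gamma$ we have $\dot x^*=0$ a.e., that is, $\theta g=d$. Consider such a time.

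If $a>0$, then $0<\theta<1$. Hence $\sigma=0$, $d=\theta g>0$ and $c=-(1-\theta)g<0$, so $P\in\mathcal P$.

Conversely, let $P\in\mathcal P$. Then $d>0$ forces $\theta>0$, so $p\ge B(P)$ and $c\le-u<0$. Thus $\theta=d/g<1$, and therefore
$$\sigma=0,\quad p=B(P),\quad c=-u,\quad\theta=\frac d{d+u},\quad a=\frac{d\,u}{d+u}.\tag{11}$$
Both $p$ and $P$ are differentiable a.e. Taking difference quotients within the set where (11) holds gives $\dot p=B'(P)\dot P$ a.e. on that set. In conclusion,
$$C_I=\int_{I\cap\Gamma}\kappa(P)\sqrt{|\dot P|}\,dt.\tag{12}$$

### B. Analysis with the restart penalty

We show here that every admissible control pays at least $(C-o(1))\sqrt{m_p}$ in (5).

Call a closed interval $I$ *one-sided* if $x^*$ does not reach both limits on it. Set $\varepsilon=1$ if $x^*<x_{\max}$ on $I$, and $\varepsilon=-1$ otherwise. Then $\varepsilon e\ge0$ on $I\cap\Gamma$. By uniform continuity, every closed subinterval of $[0,T]$ splits into finitely many one-sided intervals.

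Consider any control that respects the SOC limits; its terminal state plays no role. Let $N_I$ count its starts in the interior of a one-sided interval $I$, and let
$$D_I=\int_I(\rho+w|e|)\,dt.$$
Take Lipschitz functions $h>0$ and $\vartheta\in[0,1]$ on $I$, and put
$$z=\frac{\varepsilon e}h,\qquad G(z)=\begin{cases}0,&z<0,\\1-(1-z)_+^2,&z\ge0,\end{cases}\qquad W=\varepsilon(s+\vartheta-1)G(z).$$
With $G'(0)=2$, we have $0\le G'\le2$ and $|zG'(z)|\le\frac12$.

The function $W$ satisfies $|W|\le1$ and is Lipschitz between switches. Its downward jumps have size at most $1$. They occur only at starts if $\varepsilon=-1$, and only at stops if $\varepsilon=1$. In the latter case there are at most $N_I$ stops, unless the engine is on at the left end. Then there may be one more, but $W\ge0$ at that end. In all cases
$$\int_I\dot W\,dt\le N_I+2.\tag{13}$$

The chain rule applies a.e., including on $\{z=0\}$, where $\dot z=0$ a.e. By (7),
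$$\dot W=\frac{G'(z)}h\big[a+s\theta(c-i)+(\vartheta-\theta)\dot e\big]+\varepsilon\dot\vartheta\,G(z)-\varepsilon(s+\vartheta-1)\,zG'(z)\frac{\dot h}h.$$
As $|\dot e|\le M$, it follows that
$$\frac{aG'(z)}h\le\dot W+\frac{2s\theta|c-i|}h+\frac{2M|\vartheta-\theta|}h+|\dot\vartheta|+\frac{|\dot h|}{2h}.\tag{14}$$

For any $\mu>0$ we also have
$$\frac{2\mu s\theta|c-i|}h\le\rho+\frac{\mu^2\theta^2}{\gamma h^2},\qquad w|e|+\frac{\mu aG'(z)}h\ge\min\Big(wh,\frac{2\mu a}h\Big).\tag{15}$$
The first inequality follows from $\rho\ge\gamma s(i-c)^2$. The second is trivial where $w=0$. Where $w>0$ we have $z\ge0$, and its left side equals $whz+(2\mu a/h)(1-z)_+$, with $z+(1-z)_+\ge1$.

Multiplying (14) by $\mu$, integrating, and using (13) and (15), we obtain
$$D_I+\mu N_I\ge\int_I\min\Big(wh,\frac{2\mu a}h\Big)dt-\mu\bigg[2+\int_I\Big(|\dot\vartheta|+\frac{|\dot h|}{2h}+\frac{\mu\theta^2}{\gamma h^2}+\frac{2M|\vartheta-\theta|}h\Big)dt\bigg].\tag{16}$$

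The right side does not depend on the control. Take $h=h_0\sqrt\mu$ with $h_0$ fixed. After division by $\sqrt\mu$, the right side tends, as $\mu\to0$, to
$$\int_I\min\Big(wh_0,\frac{2a}{h_0}\Big)dt-2M\int_I\frac{|\vartheta-\theta|}{h_0}\,dt.$$
First let $\vartheta\to\theta$ in $L^1$. Then let $h_0$ run through positive Lipschitz functions that converge to $\sqrt{2a/w}$ a.e. on $\{aw>0\}$. By Fatou's lemma, uniformly over the controls,
$$D_I+\mu N_I\ge(C_I-o(1))\sqrt\mu.\tag{17}$$
Summing over a partition into one-sided intervals with $\mu=m_p$, and using (5), gives
$$J(m_p)\ge J_0+(C-o(1))\sqrt{m_p}.\tag{18}$$

### C. Square-root cycling strategy

The bound (18) is attained by replacing the duty ratio with engine cycles that leave $x^*$ on its feasible side and return to it exactly.

*1) A single cycle:* Put $r_+=(1-\theta)g$ and $r_-=\theta g$. By (7), $\dot e=r_+$ while the engine runs with current $c$, and $\dot e=-r_-$ while it is off.

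Consider a block $[t_1,t_2)$ of length $\ell$ that lies outside $F$ and within a one-sided interval, with $e(t_1)=0$. If $\varepsilon=1$, run the engine with current $c$ up to a time $\tau$ such that $\int_{t_1}^\tau r_+=\int_\tau^{t_2}r_-$, and then stop it. This gives
$$e(t)=\min\Big(\int_{t_1}^tr_+,\ \int_t^{t_2}r_-\Big).\tag{19}$$
If $\varepsilon=-1$, put the off phase first. Then $-e$ is given by (19) with $r_+$ and $r_-$ exchanged.

In both cases the cycle uses at most one start, $e(t_2)=0$, and $0\le\varepsilon e\le M\ell$. It therefore respects both SOC limits when $\ell$ is small.

If $r_\pm$ are constant, (19) is a triangle of height $\ell\psi(r_+,r_-)$, where $\psi(y,z)=yz/(y+z)$ and $\psi(0,0)=0$. On the nonnegative quadrant, $\psi$ is Lipschitz, nondecreasing and homogeneous of degree one. Also $\psi(r_+,r_-)=a$.

*2) General missions:* Let $A_1,A_2,\dots$ be the components of the interiors of $\{\sigma>0\}$ and $\{\sigma<0\}$ outside $F$, and let $\sigma_j=\sup_{A_j}|\sigma|$. By A1, $\sigma(t)$ has bounded variation on each of the finitely many intervals complementary to $F$. Hence the $A_j$ cover $\{\sigma\ne0\}$ up to a countable set. Within one such interval, two components of equal sign are separated by a point where $\sigma$ is zero or has the other sign. Therefore $\sum_j\sigma_j<\infty$.

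Choose $n$ so large that $\sigma_j\le q_{f0}/2$ for $j>n$. On these $A_j$, (4) gives $pg\ge q_{f0}/2$. Since $p$ is bounded, $g\ge g_0>0$ there, with $g_0$ independent of $n$.

Fix a continuous function $k>0$ on $[0,T]$. On $F$ and on $A_1,\dots,A_n$, follow the extremal, whose duty ratio is constant and equal to $0$ or $1$ on each of these intervals. Split the remaining time into finitely many one-sided intervals. Cut each of them, from left to right, into blocks of length $k(t_1)\sqrt{m_p}$, where $t_1$ is the left end of the block, shortening the last block if necessary. Use one cycle per block.

For small $m_p$ this control is admissible. We estimate the three terms of (5) as $m_p\to0$, with $k$ and $n$ fixed.

*Restarts.* By uniform continuity of $k$,
$$\sqrt{m_p}\,N\le\int_0^T\frac{dt}k+o(1).$$

*Hamiltonian loss.* On the blocks $\rho=|\sigma||s-\theta|$, and elsewhere $\rho=0$. On $A_j$ the ratio $\theta$ is identically $0$ or $1$, so $\dot e=(s-\theta)g$ has one sign. For $j>n$ this gives $g_0\int_{A_j}|s-\theta|\,dt\le2\max|e|$. Hence
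$$\int_0^T\rho\,dt\le\frac{2M\max k}{g_0}\sqrt{m_p}\sum_{j>n}\sigma_j.$$

*Displacement of charge.* Let a bar denote averaging over each block. Block averages of an integrable function converge to it in $L^1$ as the mesh tends to zero. Replacing $r_\pm$ by $\bar r_\pm$ changes (19) by at most the block integral of $|r_+-\bar r_+|+|r_--\bar r_-|$. It produces a triangle of mean height $\ell\psi(\bar r_+,\bar r_-)/2$.

It follows that the bounded functions $\overline{|e|}/\sqrt{m_p}$ converge in $L^1$ to $ka/2$ on the union of the blocks. Off the blocks, $e=a=0$. Since $\int\bar w|e|=\int w\overline{|e|}$ and $\bar w\to w$ in $L^1$ on the blocks,
$$\frac1{\sqrt{m_p}}\int_0^Tw|e|\,dt\to\int_0^T\frac{kaw}2\,dt.$$
For the singular part of $|dp|$ we use $|e|\le M(k+o(1))\sqrt{m_p}$.

Adding the three estimates and then letting $n\to\infty$ gives
$$\limsup_{m_p\to0}\frac{J(m_p)-J_0}{\sqrt{m_p}}\le\int_0^T\Big(\frac1k+\frac{kaw}2\Big)dt+M\int k\,d\nu_s.\tag{20}$$

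For $0<\delta<1$, let $k_\delta$ be $\sqrt{2/(aw)}$ clipped to $[\delta,1/\delta]$, and redefine it as $\delta$ on a Lebesgue-null set that carries $\nu_s$. It is a $(dt+d\nu_s)$-a.e. limit of continuous functions with values in $[\delta,1/\delta]$. By dominated convergence (20) holds for $k_\delta$, and its right side is then at most
$$C+\delta\Big(T+\tfrac12\int_0^Taw\,dt+M\nu_s((0,T))\Big).$$
Letting $\delta\to0$ matches (18), and a diagonal choice of $k$ and $n$ gives controls that attain the bound. Since $J_0\le J(0)\le J(m_p)$, we also get $J_0=J(0)$. In particular $C$ does not depend on the extremal chosen.

*3) Consequences for the optimal controls:* Among admissible controls with a bounded number of starts, if there are any, the fuel attains its minimum. Indeed, along a subsequence of a minimizing sequence the switching times converge and $si$ converges weakly. The constraints pass to the limit, and both the running fuel and $N$ are lower semicontinuous. Thus (2) has a minimizer for every $m_p>0$.

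Consider any admissible controls with $m_f\le J(m_p)+o(\sqrt{m_p})$. Over a partition into one-sided intervals, the quantities $D_I+m_pN_I$ sum to at most $(C+o(1))\sqrt{m_p}$. By (17), each of them must equal $(C_I+o(1))\sqrt{m_p}$. Subtract this from (17) with $\mu=\beta m_p$, for a fixed $\beta>0$:
$$(\beta-1)\sqrt{m_p}\,N_I\ge(\sqrt\beta-1)C_I-o(1).$$
Letting $\beta\downarrow1$ and $\beta\uparrow1$ shows that $\sqrt{m_p}\,N_I\to C_I/2$. By additivity this holds for every interval.

Next suppose that a measurable on/off control attains $J_0$ at $m_p=0$. Identity (5), without its last term, still applies. It forces $i=c$ whenever $s=1$, and $e=0$ a.e. on $\{w>0\}$. Then $\dot e=0$ a.e. on that set, and (7) gives $a=0$ there. Hence $C=0$.

Finally, suppose that $J_0$ is attained with finitely many starts, and let $N_0$ be the least such number. By the compactness just shown, there is $\Delta>0$ such that controls with fewer starts have running fuel at least $J_0+\Delta$. Hence $J(m_p)=J_0+m_pN_0$ whenever $m_pN_0\le\Delta$.

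We have proved the main result.

**Theorem 1.** *For the model of Section II under A1 and A2, as $m_p\to0$,*
$$\boxed{\,J(m_p)=J(0)+C\sqrt{m_p}+o(\sqrt{m_p}),\qquad C=\int_\Gamma\kappa(P)\sqrt{|\dot P|}\,dt.\,}$$
*Here $\kappa$ is given by (9), and $\Gamma$ is the set on which a lossless extremal is at an SOC limit. Moreover:*

1. *The cycling controls constructed above attain this value and satisfy the SOC limits and the terminal condition exactly.*
2. *For every family of admissible controls that is optimal to within $o(\sqrt{m_p})$, and every interval $I$,*
$$\sqrt{m_p}\,N_I\to\frac12\int_{I\cap\Gamma}\kappa(P)\sqrt{|\dot P|}\,dt.$$
3. *If $C>0$, no measurable on/off control is optimal at $m_p=0$.*
4. *If the lossless optimum is attained with finitely many starts, any lossless optimal control with the fewest starts is exactly optimal for all sufficiently small $m_p$.*

*4) Regular missions:* Call a closed interval a *cycling arc* if on it $x^*$ rests at a limit, $P\in\mathcal P$, and $d,u,w$ agree a.e. with positive Lipschitz functions. Call the extremal *regular* if $[0,T]$ splits into finitely many cycling arcs and intervals with $\theta\equiv0$ or $\theta\equiv1$. Let $n_1$ be the number of intervals with $\theta\equiv1$.

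For a regular extremal the construction needs no approximation. The SRCS consists of three rules:

- Outside the cycling arcs, follow the extremal.
- Divide each cycling arc $I$ into $n_I=\lceil C_I/(2\sqrt{m_p})\rceil$ blocks that carry equal shares of the integral (12).
- Run one cycle on each block, charging at the current $u(P)$.

By (11), on a cycling arc $r_+=u$ and $r_-=d$, and the SRCS has $\rho=0$. Each block carries at most $2\sqrt{m_p}$ of $C_I$. With extrema taken over the block, its length therefore satisfies $\ell^2\le2m_p/(\min a\,\min w)$. The graph of $|e|$ lies under a triangle of height $\ell\psi(\max u,\max d)$. So the SRCS is admissible if, on each arc,
$$\psi\big(\max_Iu,\max_Id\big)\sqrt{\frac{2m_p}{\min_Ia\,\min_Iw}}\le x_{\max}-x_{\min}.\tag{21}$$

Let $\Lambda_I$ be the sum of the total variations of $\log d$, $\log u$ and $\log w$ on $I$, and let $\Lambda_j$ be the same sum on block $j$. By monotonicity and homogeneity of $\psi$,
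$$\int_{\text{block }j}w|e|\,dt\le\tfrac12\ell^2\psi(\max u,\max d)\max w\le m_p\exp\Lambda_j.$$
Furthermore, $\sum_j(\exp\Lambda_j-1)\le\exp\Lambda_I-1$. Including its starts, the arc contributes to (5) at most
$$m_p(2n_I+\exp\Lambda_I-1)\le C_I\sqrt{m_p}+m_p(1+\exp\Lambda_I).$$
Each interval with $\theta\equiv1$ adds at most one start.

For the lower bound, apply (16) on each arc with $\mu=m_p$, $\vartheta=\theta$ and $h=\sqrt{2m_pa/w}$. Summing over the cycling arcs, the two error constants are
$$K_+=n_1+\sum_I(1+\exp\Lambda_I),$$
$$K_-=\sum_I\Big(2+\operatorname{TV}_I\theta+\tfrac14\operatorname{TV}_I\log\frac aw+\int_I\frac{\theta^2w}{2\gamma a}\,dt\Big).$$

**Theorem 2.** *If the mission has a regular extremal, then for every $m_p>0$ that satisfies (21),*
$$J(0)+C\sqrt{m_p}-K_-m_p\le J(m_p)\le m_f^{\rm SRCS}\le J(0)+C\sqrt{m_p}+K_+m_p.$$
*The first inequality holds for every $m_p>0$.*

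### D. Sharpness of the analysis

Two constructions for the vehicle of Table I show the limits of a general formula.

*1) Oscillating loads:* Let $\bar P=5$ kW, for which $\bar P\in\mathcal P$ and $B'(\bar P)<0$, and take $p\equiv B(\bar P)$. Near $\bar P$, the function $\sigma$ has the sign of $P-\bar P$ and satisfies $|\sigma|\ge\text{const}\cdot|P-\bar P|$.

Fix $b>1$ and $0<r\le1$. Form a mission from consecutive intervals of lengths $\ell_j=\delta j^{-b}$, $j\ge1$. On interval $j$, let $P-\bar P$ be $(-1)^j$ times a symmetric tent of height $\ell_j^r$. This load is $r$-Hölder, and Lipschitz when $r=1$.

Set $\theta=1$ on the even intervals and $\theta=0$ on the odd ones. Start in the middle of the SOC window and let $x_T=x^*(T)$. For small $\delta$ the limits cannot be reached, A2 holds, and this is an extremal with $\Gamma=\emptyset$. The derivation of (5) does not need bounded variation of $P$. Replacing a short final stretch by one cycle shows that $J(0)=J_0$ here as well.

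If the engine does not switch inside the union of intervals $2j-1$ and $2j$, its state differs from $\theta$ throughout one of them. This contributes at least $\text{const}\cdot\ell_{2j}^{1+r}$ to $\int\rho\,dt$. There are at most $2N$ switches, so for small $m_p$, (5) gives
$$J(m_p)-J(0)\ge\text{const}\sum_j\min\big(m_p,j^{-b(1+r)}\big)\ge\text{const}\cdot m_p^{\,1-1/(b(1+r))}.$$
For $r=1$ the exponent tends to $1/2$ as $b\downarrow1$. For $r<1$ it is below $1/2$ when $b<2/(1+r)$.

*2) Exact optimization:* We reduce from SUBSET SUM, which is NP-complete [14]. It asks whether some subset of given positive integers $b_1,\dots,b_n$ sums to $b_0$.

Measure currents in amperes and take $p\equiv\alpha_fV$. Then $c=0$ at the loads $0$, $\varphi(1)$ and 40 kW. At the loads $0$ and $\varphi(-1)$ we have $\sigma=-q_{f0}$. At $\varphi(1)$ we have $\sigma=-q_1$ for a rational $q_1\in(0,q_{f0})$. Put $\delta=m_p/(q_{f0}\sum_{j\ge1}b_j)$.

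The mission has $n+1$ one-second pulses of 40 kW, during which the engine must run, separated by $n$ dips. Dip $j$ has load $\varphi(1)$ for a time $\delta b_j$, followed by load $0$ for a time $(m_p-q_1\delta b_j)/q_{f0}$. Thus $\int|\sigma|\,dt=m_p$ on every dip. After the last pulse the load is $\varphi(-1)$ for a time $\delta b_0$. The initial and final SOC are $0.65$.

Let $H^*$ be the pointwise minimal Hamiltonian. Since $\int pi\,dt=0$, we have $m_f=\int(sf+pi)\,dt+m_pN$. The first pulse costs a start. Each dip costs either a further start or an excess of at least $m_p$ over $\int H^*dt$. Hence
$$m_f\ge\int_0^TH^*dt+(n+1)m_p.$$
Equality holds exactly when each dip is spent entirely on or entirely off, $i=0$ whenever the engine runs, and the engine is off after the last pulse. Such a control is admissible if and only if the $b_j$ of its off dips sum to $b_0$. The minimum in (2) is attained, so the reduction is complete.

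**Theorem 3.** *For the vehicle of Table I:*

1. *For every $\chi>0$ there is a mission with Lipschitz load for which the remainder in Theorem 1 is not $O(m_p^{1/2+\chi})$.*
2. *For every $0<r<1$ there is a mission with $r$-Hölder load for which $(J(m_p)-J(0))/\sqrt{m_p}\to\infty$ as $m_p\to0$.*
3. *At $m_p=0.096$ g, deciding whether $J(m_p)$ is at most a given rational number is NP-hard for CS missions with piecewise constant loads and rational data.*

### E. Fuel economy evaluation

We now free the terminal SOC. The EFC of [1] can be written as
$$m_{efc}=m_f+\pi_d\,(x_0-x(T))_+-\pi_c\,(x(T)-x_0)_+.$$
In the notation of that paper, $\pi_d=S_{d,efc}V/q_{HV}$ and $\pi_c=S_{c,efc}V/q_{HV}$.

Take an extremal of the CS mission and put $p_T=p(T^-)$. The integration by parts leading to (5) now leaves the term $p_Te(T)$. Therefore
$$m_{efc}-J(0)=\Big[\int\rho\,dt+\int|e||dp|+m_pN\Big]+(\pi_d-p_T)(-e(T))_++(p_T-\pi_c)(e(T))_+.\tag{22}$$
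The lower bounds (16) and (17) apply to the bracket, since they do not involve the terminal state. An EFC minimizer has $m_{efc}\le J(m_p)$. So the last two terms of (22) sum to at most $0$ when $m_p=0$, and to at most $o(\sqrt{m_p})$ as $m_p\to0$. Under the hypotheses of Theorem 2 they sum to at most $(K_-+K_+)m_p$. This bounds $|e(T)|$ whenever $\pi_c<p_T<\pi_d$.

Some condition on the prices is necessary. Take the vehicle of Table I with a constant load of 1 kW for $T=60$ s, starting from SOC $0.65$. Then $d=3.48$ A and $u=|i_{\min}|=46.52$ A, and (8) gives $B/\alpha_f>360$ V. Since $f(P,i)\ge B(d-i)$, every CS control consumes at least $BdT$.

Keeping the engine off lowers the SOC by less than $0.012$ and gives $m_{efc}=\pi_ddT$. In [1] the factor $S_{d,efc}$ is identified from runs in which the engine stays on. The slope formula given there yields
$$\pi_d/\alpha_f\le(V+2R|i_{\min}|)/\eta^2<347\ \text{V}.$$
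Thus depletion is strictly better than every CS control, for every $m_p\ge0$. The argument in [1] treats the running time of the engine as independent of the net discharge, which it is not in this example.

**Theorem 4.** *Let the CS mission satisfy A1 and A2, and let an extremal satisfy $\omega\triangleq\min(\pi_d-p_T,\ p_T-\pi_c)>0$. Then every EFC minimizer is CS when $m_p=0$, and satisfies $|x(T)-x_0|=o(\sqrt{m_p})$ as $m_p\to0$. If the extremal is regular and (21) holds, then*
$$|x(T)-x_0|\le(K_-+K_+)\,m_p/\omega.$$
*Without the condition $\omega>0$, CS operation can be strictly suboptimal for every $m_p\ge0$, even with the equivalence factors identified as in [1].*

## IV. Numerical Results

This section evaluates the formulas for Table I. The figures are rounded values of closed-form expressions and their integrals, not simulation results.

The cycling range $\mathcal P$ extends from $0$ to about 15.7 kW. By (11), whenever the lossless solution rests at an SOC limit under such a load, its duty ratio is strictly between $0$ and $1$.

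Consider a load that rises linearly from 2 kW to 8 kW over 1200 s, with initial and final SOC $0.65$. On this range $u=46.52$ A and $B$ is decreasing. The following three phases define a regular extremal.

1. The engine is off until the SOC reaches $0.5$ at $t_a=284.8$ s, with $p=B(P(t_a))$.
2. A cycling arc follows until $t_b=1142.0$ s, with $p=B(P(t))$.
3. The engine then recharges the battery at $i_{\min}$, with $p=B(P(t_b))$.

Indeed, $\sigma$ is negative, zero and positive in the three phases respectively, and the price decreases only on the lower limit.

**Table II. Values along the cycling arc**

| $P$ (kW) | $d$ (A) | $B/\alpha_f$ (V) | $a$ (A) | $w$ ($10^{-6}$ g C⁻¹ s⁻¹) |
|---|---|---|---|---|
| 3.42 | 11.99 | 349.7 | 9.53 | 1.182 |
| 5.57 | 19.59 | 341.9 | 13.79 | 0.981 |
| 7.71 | 27.28 | 335.3 | 17.20 | 0.837 |

Integration gives $J(0)\approx423.5$ g and $C\approx4.42\ \mathrm g^{1/2}$. Since $C>0$, even this simple CS mission has no optimal on/off control with a lossless SSS.

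At the penalty $m_p=0.096$ g used in [1], the correction is $C\sqrt{m_p}\approx1.37$ g, and the SRCS runs eight cycles on the arc. The left side of (21) is below 2700 C, against a window of 5400 C. The error constants are $K_-\approx2.6$ and $K_+\approx5.2$. Theorem 2 then gives
$$1.1\ \text{g}\le J(m_p)-J(0)\le m_f^{\rm SRCS}-J(0)\le1.9\ \text{g}.$$
On this mission the SRCS is therefore within $0.2\%$ of the global optimum, without any tuning.

## V. Conclusions

The analytic EM solution of a series HEV has been extended from free restarts to a small positive restart penalty, with the SOC limits enforced exactly. Under A1 and A2 the penalty raises the minimal fuel by $C\sqrt{m_p}+o(\sqrt{m_p})$. The constant and the limiting density of restarts follow explicitly from the lossless solution. For regular missions that satisfy (21), the SRCS comes with a global error bound that can be evaluated at the actual penalty. The same estimates give a conditional optimality result for CS operation, which replaces an unconditional statement that fails.

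The square-root term vanishes when the SOC limits are inactive or the load is piecewise constant. The constants of Theorem 2 also grow with the number of arcs, so its bound is most informative for slowly varying loads. Causal control and SOC-dependent battery parameters are not covered and are natural next steps.
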